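\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{Im}

\title{Finite-time input-to-state stability about nonzero inputs\\
for a parabolic equation with sublinear damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $w_t=w_{yy}-k|w|^{r-1}w+f$, $0<r<1$, on an interval with
Dirichlet--Neumann boundary conditions is finite-time input-to-state stable
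(FTISS): after a finite time, the bound on the state no longer involves the
initial datum. We ask when the state itself no longer involves it. For smooth
inputs $f$ with bounded derivatives, we prove that the system is FTISS about its
forced response for some gain $k$, or equivalently for all large $k$, if and only
if the set where $f$ vanishes to parabolic order at least $2r/(1-r)$ meets every
continuous path over suitable, arbitrarily late, time intervals. If this set
misses the initial time and one path avoids it up to time $T$, then for every gain
the state at time $T$ determines the initial datum. For sinusoidal inputs, this
stability can be achieved exactly when $r\le1/3$ for travelling waves and
$r\le1/2$ for spatially uniform oscillations. The proof of backward uniqueness
combines unique continuation across curves on which the potential may be
non-integrable with a determinant argument.
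\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, bounds the
state of a system by a decaying transient plus a function of the size of the input.
Its theory for partial differential equations (PDEs) is presented in
\cite{KK,Mironchenko}. Finite-time input-to-state stability (FTISS) asks in addition
that the transient be zero after a finite time. It was developed for ordinary
differential equations in \cite{Hong,Lopez}. Sun, Zheng, and Zhu \cite{SZZ} carried
it over to infinite dimensions and established it for
\begin{align}\label{intro}
 w_t=w_{yy}-k|w|^{r-1}w+f,\qquad w(0,t)=w_y(1,t)=0,
\end{align}
for all $k>0$ and $r\in(0,1)$. Their simulations use the travelling wave
$f=A\sin(y+12t+6)$.

The FTISS estimate forgets the initial datum in finite time, and for $f=0$ so does
the solution. It is natural to ask what the solution does when $f\ne0$. For
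instance, under the wave above, is the periodic regime reached in finite time, or
only approached? Asymptotic versions of this question are the subject of
incremental stability and convergent dynamics \cite{Angeli,Pavlov}; see \cite{ZZD}
for estimates between solutions of monotone parabolic PDEs. For \eqref{intro},
monotonicity gives exponential convergence at once. To our knowledge, the
finite-time question has not been studied.

Two lines of earlier work are close to it. First, solutions of equations with
strong absorption are known to vanish where the data are sufficiently flat, and the
exponent $2r/(1-r)$ is classical in this connection \cite{ADS,BF,EK}. These results
give sufficient conditions for one solution to vanish. Second, backward uniqueness
is classical for Lipschitz nonlinearities \cite{BT}. Unique continuation and
backward uniqueness for sublinear equations were proved in \cite{AB,BM,SW}, but
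there the sublinear term has the opposite sign and a solution is compared with zero.
For the sign in \eqref{intro}, both properties fail when $f=0$, so they can only be
restored by the input. The main difficulty is that the difference of two solutions
solves a heat equation with a potential of size up to $|w|^{r-1}$, which need not be
locally integrable and whose singular set is unknown.

The aim of this work is to answer the question for all smooth inputs with bounded
derivatives. The answer depends on the \emph{flat set} $Z$, on which $f$ vanishes to
parabolic order at least $2r/(1-r)$. The contributions are:
\begin{enumerate}[(i)]
\item a criterion, valid for every $k>0$, for two solutions to merge in finite time.
It is necessary and sufficient when started from a time at which the solutions differ
and have no common zero in $Z$ (Theorem~\ref{th:merge});
\item a dichotomy for inputs whose flat set misses the initial time. Either the
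state at time $T$ is independent of the initial datum, on any given ball and for
large $k$, or it determines the initial datum, for every $k$
(Theorem~\ref{th:dich});
\item a necessary and sufficient condition on $f$ for the existence of a gain that
makes the system FTISS about its forced response, with an explicit sufficient gain
(Theorem~\ref{th:ftiss}). It yields the critical exponents $1/3$ and $1/2$ for
sinusoidal inputs, and backward uniqueness for generic periodic inputs when $r>1/3$.
\end{enumerate}
The statements that solutions merge rest on a barrier of classical type and on the
maximum principle. Most of the work lies in the converse statements.

Section~\ref{s:main} introduces FTISS about an input and presents the three
theorems. Section~\ref{s:bu} proves the backward uniqueness part of
Theorem~\ref{th:merge}. Section~\ref{s:per} treats periodic disturbances, and
Section~\ref{s:con} concludes.

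\paragraph{Notation.}
Let $X:=L^2(0,1)$, with norm $\|\cdot\|_X$, and let $U_c$ be the space of bounded
continuous maps $\R_{\ge0}\to X$ with the supremum norm. Let
$\Omega:=[0,1]\times\R_{\ge0}$ and $\Omega_+:=[0,1]\times\R_{>0}$; neighborhoods in
these sets are relative. The space $C_b^\infty(\Omega)$ consists of the smooth
functions that are bounded together with each derivative. We write
$w[t]:=w(\cdot,t)$, $\pr(y,t):=t$, and
\[
 \cL:=\partial_t-\partial_y^2,\qquad \rho(y,t):=(y^2+|t|)^{1/2},\qquad
 g(s):=|s|^{r-1}s,\qquad \theta:=\frac{2r}{1-r},\qquad \lambda:=\frac{\pi^2}{4}.
\]
Note that $\theta+2=2/(1-r)$. Degrees and homogeneity of polynomials are parabolic:
$y^it^j$ has degree $i+2j$. The class $\mathcal K$ consists of the continuous
strictly increasing functions on $\R_{\ge0}$ that vanish at $0$. As in
\cite{Lopez,SZZ}, a continuous $\beta:\R_{\ge0}^2\to\R_{\ge0}$ belongs to
$\mathcal{GKL}$ if $\beta(\cdot,0)\in\mathcal K$ and $\beta(s,\cdot)$ decreases to
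zero and vanishes after a time that depends continuously on $s$.

\section{FTISS about a nominal input}\label{s:main}

Throughout the paper, $r\in(0,1)$, $k>0$, and $f\in C_b^\infty(\Omega)$. We consider
\begin{equation}\label{sys}
\begin{aligned}
 &w_t=w_{yy}-kg(w)+f+d,\qquad (y,t)\in(0,1)\times\R_{>0},\\
 &w(0,t)=w_y(1,t)=0,\qquad w[0]=w_0\in X,
\end{aligned}
\end{equation}
where $f$ is the nominal input and $d\in U_c$ is a deviation from it.

\subsection{The notion of FTISS about an input}

We first recall standard facts \cite{Brezis,LSU}. The operator
$w\mapsto-w_{yy}+kg(w)$ is the subdifferential of a convex functional on $X$. Hence
\eqref{sys} has a unique solution $w[t]=\phi(t,w_0,f+d)$ in $C(\R_{\ge0};X)$, and the
comparison principle holds. For $d=0$, the functions $w,w_y,w_{yy},w_t$ are locally
H\"older continuous on $\Omega_+$. From now on, \emph{solution} means a solution with
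$d=0$. The monotonicity of $g$ and the Poincar\'e inequality give
\begin{align}\label{contr}
 \|\phi(t,a,f+d)-\phi(t,b,f)\|_X\le e^{-\lambda t}\|a-b\|_X+\lambda^{-1}\|d\|_{U_c}.
\end{align}
Let $S(t)$ be the heat semigroup with the above boundary conditions. Comparison with
$S(t)|w_0|+\|f\|_\infty(y-y^2/2)$ and the eigenfunction expansion of $S(t)$ give
\begin{align}\label{sup}
 \|\phi(t,w_0,f)\|_\infty\le t^{-1/4}\|w_0\|_X+\tfrac12\|f\|_\infty,\qquad t>0.
\end{align}

\begin{definition}
System \eqref{sys} is \emph{FTISS about $f$} if there exist $\beta\in\mathcal{GKL}$
and $\gamma\in\mathcal K$ such that
\[
 \|\phi(t,w_0,f+d)-\phi(t,0,f)\|_X\le\beta(\|w_0\|_X,t)+\gamma(\|d\|_{U_c}),
 \qquad\forall(t,w_0,d)\in\R_{\ge0}\times X\times U_c.
\]
\end{definition}

For $f=0$ this is the FTISS of \cite{SZZ}. In general it implies that any two
solutions coincide after a finite time.

\begin{definition}
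For $P\in\Omega$, let $\ord_Pf:=\inf\{i+2j\mid\partial_y^i\partial_t^jf(P)\ne0\}$,
with $\inf\emptyset=+\infty$. The \emph{flat set} of $f$ is the closed set
\[
 Z:=\{P\in\Omega\mid\ord_Pf\ge\theta\}.
\]
For $0<\tau\le T$, a set $E\subset\Omega$ \emph{blocks} $[\tau,T]$ if the graph
$\{(\Gamma(t),t)\}$ of every continuous path $\Gamma:[\tau,T]\to[0,1]$ meets $E$.
\end{definition}

Thus $Z=\{f=0\}$ for $r\le1/3$, and $Z=\{f=f_y=0\}$ for $1/3<r\le1/2$.

\subsection{A criterion for two solutions to merge}\label{s:merge}

Given two solutions $w_1,w_2$, put
\[
 z:=w_2-w_1,\qquad Z_0:=\{P\in Z\cap\Omega_+\mid w_1(P)=w_2(P)=0\}.
\]
Define $V:=k(g(w_2)-g(w_1))/z$ where $z\ne0$, and $V:=0$ where $z=0$. Elementary
inequalities for $g$ show that, on $\Omega_+$,
\begin{align}\label{V}
 \cL z+Vz=0,\qquad 0\le V\le2k\min\{|w_1|^{r-1},|w_2|^{r-1},|z|^{r-1}\}.
\end{align}
Our first main result says that only the common zeros lying in the flat set can make
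two solutions merge.

\begin{theorem}\label{th:merge}
Let $w_1,w_2$ be solutions and $0<\tau\le T$.
\begin{enumerate}[(i)]
\item If $Z_0$ blocks $[\tau,T]$, then $w_1[T]=w_2[T]$.
\item Suppose that $Z_0$ does not block $[\tau,T]$ and that one of the following
holds:
\begin{enumerate}[(a)]
\item $Z_0$ has no point at time $\tau$, and $w_1[\tau]\ne w_2[\tau]$;
\item $w_1[\tau]<w_2[\tau]$ on $(0,1]$.
\end{enumerate}
Then $w_1[T]\ne w_2[T]$.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Section~\ref{s:bu}. Part (i) follows by tracing a nodal domain
backward in time, as in the theory of the lap number \cite{Matano}.

\begin{proof}[Proof of Theorem~\ref{th:merge}(i)]
Suppose that $z[T]\ne0$. Exchanging the solutions if necessary, we assume that $z[T]$
is positive somewhere. Let $O\ne\emptyset$ be the set of
$(y,t)\in[0,1]\times[\tau,T]$ for which there is a continuous path on $[t,T]$,
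starting at $y$, with $z>0$ on its graph. Let $P=(y_1,t_1)$ maximize $e^{-t}z$ on
$\overline O$. Then $z>0$ on a rectangular neighborhood $B$ of $P$ in
$[0,1]\times[\tau,T]$. Every point of $B$ that is strictly earlier than some point of
$O\cap B$ belongs to $O$.

If $t_1>\tau$, it follows that $B\cap\{t\le t_1\}\subset\overline O$. Since $y_1>0$
and $z_y(1,t_1)=0$, we get $z_t(P)\ge z(P)>0$ and $z_{yy}(P)\le0$, contrary to
\eqref{V}. Hence $t_1=\tau$, and $O$ contains a point at time $\tau$. The
corresponding path avoids $Z_0$, so $Z_0$ does not block $[\tau,T]$.
\end{proof}

To verify condition (b), we will use the implication
\begin{align}\label{pos}
 z[0]=\Lambda\sin\frac{\pi y}{2},\ \Lambda>0\quad\Longrightarrow\quad
 z(y,t)\ge\bigl(\Lambda e^{-\lambda t}-3k\Lambda^r\sqrt t\,\bigr)y .
\end{align}
Indeed, $0\le z\le\Lambda$ by comparison, so $\cL z\ge-2k\Lambda^r$. Comparison also
gives $S(s)1\le\operatorname{erf}(y/(2\sqrt s))\le y/\sqrt{\pi s}$. Now \eqref{pos}
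follows from Duhamel's formula and $\sin(\pi y/2)\ge y$.

\subsection{Characterization of FTISS about an input}

By Taylor's formula and the boundedness of $f$ and its derivatives, there is a least
constant $H\ge0$ such that
\[
 |f(Q)|\le H\rho(Q-P)^\theta,\qquad\forall P\in Z,\ Q\in\Omega.
\]
Set
\begin{align}\label{kstar}
 \nu:=\frac{3+r}{(1-r)^2},\qquad
 k_*:=\Bigl(\frac\nu r\Bigr)^r\Bigl(\frac H{1-r}\Bigr)^{1-r},\qquad
 c_k:=\Bigl(\frac{kr}\nu\Bigr)^{\frac1{1-r}}.
\end{align}
The next lemma uses a local barrier of the type found in \cite{BF,EK}.

\begin{lemma}\label{l:barrier}
Let $k\ge k_*$ and $P=(y_0,t_0)\in Z\cap\Omega_+$. A solution $w$ vanishes at $P$ if
\begin{align}\label{late}
 c_k(t_0/2)^{\frac1{1-r}}\ge(t_0/2)^{-1/4}\|w_0\|_X+\tfrac12\|f\|_\infty .
\end{align}
\end{lemma}

\begin{proof}
On $[0,1]\times[t_0/2,t_0]$, let $s:=(y-y_0)^2+t_0-t$, $p:=1/(1-r)$, and
$U:=c_ks^p$. Since $p-1=pr=\theta/2$ and $p(4p-1)=\nu$, we have
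\[
 \cL U+kU^r\ge(kc_k^r-\nu c_k)s^{\theta/2}
 =\frac{1-r}{r}\,\nu c_k\,s^{\theta/2}\ge Hs^{\theta/2}\ge|f|.
\]
Moreover, $U(0,t)\ge0$ and $U_y(1,t)\ge0$, and $U\ge|w|$ at $t=t_0/2$ by \eqref{sup}
and \eqref{late}. Hence $|w|\le U$, and $U(P)=0$.
\end{proof}

The second main result describes what the state at a fixed time retains of the
initial datum.

\begin{theorem}\label{th:dich}
Let $T>0$.
\begin{enumerate}[(i)]
\item If $Z$ blocks $[\tau,T]$ for some $\tau\in(0,T]$, then for each $R>0$ and all
sufficiently large $k$, the map $\phi(T,\cdot,f)$ is constant on $\{\|w_0\|_X\le R\}$.
\item Otherwise, for every $k>0$, this map is constant on no open ball of $X$. If in
addition $Z$ has no point at time $0$, then it is injective on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For large $k$, we have $k\ge k_*$, and \eqref{late} holds for all $t_0\ge\tau$ and
$\|w_0\|_X\le R$. For two such solutions, $Z_0$ and $Z$ agree on $\{t\ge\tau\}$, so
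Theorem~\ref{th:merge}(i) applies.

(ii) Let $w_1[0]$ be arbitrary and $z[0]=\Lambda\sin(\pi y/2)$ with any $\Lambda>0$.
By \eqref{pos}, condition (b) of Theorem~\ref{th:merge} holds for small $\tau$. Thus
$z[T]\ne0$, which proves the first assertion. If the closed set $Z$ has no point at
time $0$ and $w_1[0]\ne w_2[0]$, then condition (a) holds for small $\tau$. This
proves the second.
\end{proof}

The third main result answers the question raised in the introduction.

\begin{theorem}\label{th:ftiss}
For $f\in C_b^\infty(\Omega)$ and $r\in(0,1)$, the following statements are
equivalent:
\begin{enumerate}[(i)]
\item for every $\tau>0$ there exists $T\ge\tau$ such that $Z$ blocks $[\tau,T]$;
\item system \eqref{sys} is FTISS about $f$ for every positive $k\ge k_*$;
\item system \eqref{sys} is FTISS about $f$ for some $k>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w_1[t]:=\phi(t,0,f)$. Assume (i), and let $k\ge k_*$ be positive. For each
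integer $j\ge1$, choose $\tau_j>0$ such that \eqref{late} holds whenever
$t_0\ge\tau_j$ and $\|w_0\|_X\le j$. Choose $T_j$ such that $Z$ blocks
$[\tau_j,T_j]$. By Lemma~\ref{l:barrier}, Theorem~\ref{th:merge}(i), and uniqueness,
\[
 \phi(t,w_0,f)=w_1[t],\qquad\forall t\ge T_j,\ \|w_0\|_X\le j .
\]
Take a continuous nondecreasing function with $T(s)\ge T_{\lfloor s\rfloor+1}$. By
\eqref{contr} and the triangle inequality, (ii) holds with
\[
 \beta(s,t):=se^{-\lambda t}\min\{1,\max\{0,T(s)+1-t\}\},\qquad\gamma(s):=s/\lambda.
\]
Clearly (ii) implies (iii). Finally, suppose that (i) fails for some $\tau$, and let
$k>0$. Choose $\Lambda$ so large that
$\Lambda e^{-\lambda\tau}>3k\Lambda^r\sqrt\tau$, and let
$w_2[0]:=\Lambda\sin(\pi y/2)$. By \eqref{pos} and Theorem~\ref{th:merge}(ii),
$w_2[T]\ne w_1[T]$ for all $T\ge\tau$. Hence (iii) fails.
\end{proof}

\begin{remark}
For $f=0$ we have $Z=\Omega$ and $k_*=0$, and we recover \cite[Theorem~3]{SZZ}. We do
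not claim that $k_*$ is the least admissible gain. Corollary~\ref{c:wave} shows that
some lower bound on $k$ is needed in general.
\end{remark}

\section{Backward uniqueness outside the flat set}\label{s:bu}

In this section we prove Theorem~\ref{th:merge}(ii). We first describe the zeros of a
solution outside $Z$. We then show by unique continuation that $V$ is integrable near
sufficiently many points. Finally, we show that a thin channel on which $V$ is
integrable keeps $z$ from vanishing.

\subsection{Zeros of a solution}

We begin with a known type of expansion (see \cite{AV,Han}) and include its short
proof.

\begin{lemma}\label{l:lin}
Let $a>0$ be a non-integer. Let $u$ be continuous near $0\in\R^2$, with $\cL u=F$ in
distributions and $|F|\le C\rho^a$. Then $u=p+O(\rho^{a+2})$ for a polynomial $p$ of
degree less than $a+2$ with $\cL p=0$.
\end{lemma}

\begin{proof}
Let $N:=\lfloor a+2\rfloor$. For large $j$, let $u_j$ be the convolution of the heat
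kernel with $F\mathbf 1_{\{2^{-j-1}<\rho\le2^{-j}\}}$. Then $|u_j|\le C2^{-j(a+2)}$ on
$\R^2$, and $\cL u_j=0$ for $\rho<2^{-j-1}$. The Taylor polynomial $p_j$ of $u_j$ of
degree $N$ at $0$ satisfies $\cL p_j=0$. Interior estimates give
\[
 |u_j-p_j|\le C2^{-j(a+2)}\min\{(2^j\rho)^N,(2^j\rho)^{N+1}\}.
\]
Since $N<a+2<N+1$, the series $v:=\sum_j(u_j-p_j)$ converges locally uniformly, and
$v=O(\rho^{a+2})$. Near $0$ we have $\cL(u-v)=0$, so $u-v$ is smooth. Take for $p$ its
Taylor polynomial of degree $N$.
\end{proof}

\begin{lemma}\label{l:exp}
Let $w$ be a solution.
\begin{enumerate}[(i)]
\item Let $P\in(0,1)\times\R_{>0}$ be a zero of $w$ outside $Z$. Then
$w(P+\cdot)=p+O(\rho^{n+\epsilon})$, where $\epsilon>0$ and $p\ne0$ is a homogeneous
polynomial of degree $n$ with $1\le n<\theta+2$.
\item Let $y_0\in\{0,1\}$, and let $I\subset\R_{>0}$ be an open interval. Suppose that
$\{y_0\}\times I$ misses $Z$ and that $w=0$ on it. Then there are an open interval
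$I'\subset I$, $n\in[1,\theta+2)$, and $c>0$ such that $|w(y,t)|\ge c|y-y_0|^n$ for
$t\in I'$ and $y\in[0,1]$ with $|y-y_0|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Translate $P$ to the origin. If $w_y(P)\ne0$, take $p=w_y(P)y$. Otherwise,
$w=O(\rho^2)$. Let $m:=\ord_Pf<\theta$, and write $f=f_0+O(\rho^{m+1})$ with $f_0\ne0$
homogeneous of degree $m$. Let $J$ denote double integration in $y$ from $0$. The
finite sum $q:=-\sum_{j\ge0}\partial_t^jJ^{j+1}f_0$ is homogeneous of degree $m+2$,
and $\cL q=f_0$. Define
\[
 n:=\sup\{s\le m+2\mid w=O(\rho^s)\}\in[2,m+2].
\]
Since $n<\theta+2=2/(1-r)$, we have $n-2<nr$. We may therefore choose $a$ with
\[
 n-2<a<\min\{nr,\lfloor n\rfloor-1\}.
\]
Then $a$ is a positive non-integer, $a<m+1$, and $w=O(\rho^{a/r})$. Hence
$\cL(w-q)=-kg(w)+f-f_0=O(\rho^a)$, and Lemma~\ref{l:lin} gives
\begin{align}\label{expansion}
 w=q+p_1+O(\rho^{a+2}),\qquad\cL p_1=0,\qquad\deg p_1\le\lfloor n\rfloor.
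\end{align}
As $w-q=O(\rho^s)$ for all $s<n$, the polynomial $p_1$ is zero or homogeneous of
degree $n$. If $n<m+2$, the definition of $n$ forces $p_1\ne0$, and we take $p=p_1$.
If $n=m+2$, we take $p=q+p_1$, which is nonzero because $\cL p=f_0$.

(ii) Use the distance to $y_0$ as the variable $y$. If $w_y(0,\cdot)\not\equiv0$ on
$I$, take $n=1$. Otherwise, the extensions of $w$ and $f$ by zero to $y<0$ satisfy the
equation in distributions for $t\in I$. Let $m$ be the least integer with
$\partial_y^mf(0,\cdot)\not\equiv0$ on $I$. It exists, and $m<\theta$, since the
segment misses $Z$. Shrink $I$ so that this derivative has no zero.

At each point $(0,t_0)$ with $t_0\in I$, the argument in (i) applies with
\[
 f_0=b\,y^m\mathbf 1_{\{y>0\}},\qquad
 q=-\frac{b\,y^{m+2}}{(m+1)(m+2)}\mathbf 1_{\{y>0\}},\qquad b=b(t_0)\ne0.
\]
Restricting \eqref{expansion} to $y<0$ shows that $p_1=0$, and hence $n=m+2$. Thus
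$I$ is the union over $l\ge1$ of the relatively closed sets
$\{t\mid|w(y,t)|\ge y^{m+2}/l\text{ for }0\le y\le1/l\}$. By Baire's theorem, one of
them contains an interval.
\end{proof}

We now sort the zeros by their leading polynomials, as is customary in the study of
nodal sets \cite{HL}.

\begin{lemma}\label{l:zeros}
Let $w$ be a solution.
\begin{enumerate}[(i)]
\item Let $K\subset\Omega_+\setminus Z$ be a compact set of zeros of $w$ such that
$\pr K$ has nonempty interior. Then there are an open interval $I$, a continuous
$\zeta:I\to[0,1]$ with graph in $K$, $n\in[1,\theta+2)$, and $c>0$ such that
\begin{align}\label{nondeg}
 |w(y,t)|\ge c|y-\zeta(t)|^n\qquad\text{for }t\in I,\ y\in[0,1],\ |y-\zeta(t)|\le c.
\end{align}
Moreover, $\zeta$ either takes values in $(0,1)$ or is constant.
\item Every horizontal open segment in $((0,1)\times\R_{>0})\setminus Z$ contains a
point in a neighborhood of which $|w|^{r-1}$ is integrable.
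\end{enumerate}
\end{lemma}

\begin{proof}
For integers $1\le n<\theta+2$ and $l\ge5$, let $E_{n,l}$ be the set of
$P\in[2/l,1-2/l]\times[2/l,l]$ for which some homogeneous polynomial $p_P$ of degree
$n$ satisfies
\begin{align}\label{unif}
 \frac1l\le\max_{\rho\le1}|p_P|\le l,\qquad
 |w(P+Q)-p_P(Q)|\le l\rho(Q)^{n+1/l}\quad\text{for }\rho(Q)\le\frac1l.
\end{align}
The polynomial $p_P$ is unique, and the pairs $(P,p_P)$ form a compact set. Hence
$E_{n,l}$ is compact and $P\mapsto p_P$ is continuous on it. By Lemma~\ref{l:exp}(i),
these sets cover the interior zeros of $w$ outside $Z$.

Suppose that $P_j=(y_j,t_j)$ and $P_j'=(y_j',t_j')$ are distinct points of $E_{n,l}$,
both tending to $P$. Put $\rho_j:=\rho(P_j'-P_j)$, and suppose that
$((y_j'-y_j)/\rho_j,(t_j'-t_j)/\rho_j^2)\to e$. Evaluating
$\rho_j^{-n}w(y_j'+\rho_jy,t_j'+\rho_j^2t)$ by \eqref{unif} at both points and passing
to the limit, we obtain
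\begin{align}\label{invar}
 p_P(\cdot+e)=p_P.
\end{align}
Being a polynomial, $p_P$ is then constant in the direction $e$.

(i) Consider the compact set $E^0_{n,l}:=\{P\in E_{n,l}\mid p_P(1,0)=0\}$. At its
points, \eqref{invar} with $e=(0,\pm1)$ would give $p_P=0$. Therefore pairs of its
points locally satisfy $|t-t'|\le C|y-y'|^2$. Dividing the $y$-axis into short
intervals, we see that $\pr E^0_{n,l}$ has measure zero.

Next consider the compact sets $E^i_{n,l}:=\{P\in E_{n,l}\mid|p_P(1,0)|\ge1/i\}$ for
$i\ge1$. At their points, \eqref{invar} with $e=(\pm1,0)$ is impossible. Therefore
$|y-y'|\le C|t-t'|^{1/2}$ locally, and $E^i_{n,l}$ is a finite union of graphs of
continuous functions on compact sets of times. By \eqref{unif}, the bound in
\eqref{nondeg} holds along each of these graphs.

The set $K$ is covered by these countably many graphs, the sets $E^0_{n,l}$, and the
lines $y=0$ and $y=1$. By Baire's theorem, the intersection of $K$ with one of them
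has a projection containing an interval. This cannot be a set $E^0_{n,l}$. For a
graph we are done, and for a line we use Lemma~\ref{l:exp}(ii).

(ii) Let the segment lie at time $s$. We may assume that $w$ vanishes on it. By
Baire's theorem, a subsegment $J'\times\{s\}$ lies in one set $E_{n,l}$. At each of
its points, \eqref{invar} holds with $e=(1,0)$. Hence $n$ is even and
$p_P=b_Pt^{n/2}$ with $|b_P|\ge1/l$. By \eqref{unif}, $|w(y,t)|\ge|t-s|^{n/2}/(2l)$
for all $y\in J'$ and $t$ near $s$. The assertion follows from $n(1-r)/2<1$.
\end{proof}

\subsection{Unique continuation across a singular curve}

Near a curve as in \eqref{nondeg}, the potential is at most $C|y-\zeta(t)|^{-\sigma}$
with $\sigma<2$. We need a continuation theorem that covers this whole range of
$\sigma$ and requires no smoothness of $\zeta$. We follow Nirenberg's scheme
\cite{Nirenberg} of Fourier analysis on a small support, in norms suited to the
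singularity. Write
\[
 \|v\|_*^2:=\int\|v[t]\|_{L^1(\R)}^2\dd t,\qquad
 [v]_\alpha^2:=\int\sup_{y\ne y'}\frac{|v(y,t)-v(y',t)|^2}{|y-y'|^{2\alpha}}\dd t,
\]
and let $W^{2,1}_\infty$ be the space of functions with $v,v_y,v_{yy},v_t\in L^\infty$.

\begin{lemma}\label{l:carl}
Let $\alpha\in(0,1)$ and $\mu\ge2$. Let $v\in W^{2,1}_\infty(\R^2)$ be supported in a
rectangle of width $W$ in $y$ and length at most $1$ in $t$. Then
$F:=v_t-(\partial_y+\mu)^2v$ satisfies
\begin{align}\label{carl}
 \mu\|v\|_*\le2W\|F\|_*,\qquad[v]_\alpha\le C_\alpha\,\mu^{\alpha-1}(\ln\mu)\|F\|_*.
\end{align}
\end{lemma}

\begin{proof}
The Fourier transform $\hat v=\int e^{-\ii\xi y}v\dd y$ solves
$\hat v_t+(\xi^2-\mu^2-2\ii\mu\xi)\hat v=\hat F$. Integrate forward in time if
$|\xi|\ge\mu$, and backward otherwise. Since $|\hat F(\xi,t)|\le\|F[t]\|_{L^1}$,
Young's convolution inequality gives
\begin{align}\label{mode}
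 \|\hat v(\xi,\cdot)\|_{L^2}\le\min\{1,|\xi^2-\mu^2|^{-1}\}\|F\|_*.
\end{align}
We also have $\|\hat v(\xi,\cdot)\|_{L^2}^2\le\|v\|_*^2\le W\|v\|_{L^2}^2$. Use the
latter bound on the set $\{||\xi|-\mu|\le1/(2W)\}$, whose measure is at most $2/W$.
Elsewhere use \eqref{mode} and $|\xi^2-\mu^2|\ge\mu||\xi|-\mu|$. By Plancherel's
theorem,
\[
 2\pi\|v\|_{L^2}^2\le2\|v\|_{L^2}^2+8W\mu^{-2}\|F\|_*^2,
\]
which gives the first estimate. By Fourier inversion and Minkowski's inequality,
\[
 [v]_\alpha\le\int|\xi|^\alpha\|\hat v(\xi,\cdot)\|_{L^2}\dd\xi
 \le\|F\|_*\int|\xi|^\alpha\min\{1,|\xi^2-\mu^2|^{-1}\}\dd\xi .
\]
In the last integral, $|\xi|\le2\mu$ contributes at most $C\mu^{\alpha-1}\ln\mu$, and
$|\xi|>2\mu$ at most $C_\alpha\mu^{\alpha-1}$.
\end{proof}

\begin{lemma}\label{l:uc}
Let $\zeta$ be continuous on an open interval $I$, $c>0$, $\sigma\in[0,2)$, and
$O:=\{t\in I,\ |y-\zeta(t)|<c\}$. Suppose that $u\in W^{2,1}_{\infty,\rm loc}(O)$
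vanishes for $y\le\zeta(t)$ and that
\[
 |\cL u|\le C|y-\zeta(t)|^{-\sigma}|u|\qquad\text{a.e. in }O.
\]
Then $u$ vanishes in a neighborhood of some point of the graph of $\zeta$.
\end{lemma}

\begin{proof}
Restrict to a compact interval $I_0\subset I$ with midpoint $\bar t$. For large $b$,
the function $\zeta(t)+b(t-\bar t)^2$ attains its minimum over $I_0$ at an interior
point $t_0$. Hence there is a quadratic polynomial $h$ with
\[
 h(t_0)=\zeta(t_0),\qquad\zeta(t)\ge h(t)+(t-t_0)^2\quad\text{on }I_0.
\]
Put $x:=y-h(t)$ and $M:=\max_{I_0}|h'|$. Let $\chi(x)$ be a smooth cutoff, equal to
$1$ for $x\le\ell/2$ and to $0$ for $x\ge\ell$. Where $\chi u\ne0$, we have
$(t-t_0)^2<x<\ell$ and $0<y-\zeta(t)<\ell$. For small $\ell$, the function $\chi u$
thus extends by zero to an element of $W^{2,1}_\infty(\R^2)$, supported in a rectangle
of width $W=\ell+2M\sqrt\ell$ and length $2\sqrt\ell\le1$. Fix such an $\ell$ with
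$2MW\le1/4$.

For $v:=e^{-\mu x}\chi u$, we compute
\[
 F:=v_t-(\partial_y+\mu)^2v=e^{-\mu x}\chi\cL u+\mu h'v+e^{-\mu x}[\cL,\chi]u.
\]
Choose $\alpha\in(0,1)$ with $\alpha>\sigma-1$. The first term is at most
$C|y-\zeta(t)|^{-\sigma}|v|$ in absolute value. Since $v(\zeta(t),t)=0$ and
$\alpha-\sigma>-1$, its norm $\|\cdot\|_*$ is at most $C[v]_\alpha$. The commutator
$[\cL,\chi]u$ is bounded and supported in $x\ge\ell/2$. By \eqref{carl},
\[
 \|F\|_*\le\bigl(C\mu^{\alpha-1}\ln\mu+\tfrac14\bigr)\|F\|_*+Ce^{-\mu\ell/2}
\]
with $C$ independent of $\mu$. For large $\mu$ we get $\|F\|_*\le2Ce^{-\mu\ell/2}$. By
\eqref{carl} again, $\|e^{\mu(\ell/2-x)}\chi u\|_*$ stays bounded as $\mu\to\infty$.
Hence $u=0$ where $x<\ell/2$ and $t\in I_0$, which covers a neighborhood of
$(\zeta(t_0),t_0)$.
\end{proof}

We return to $z$, $V$, and $Z_0$ from Section~\ref{s:merge}. Let $G$ be the open set
of points of $\Omega_+$ near which $V$ is integrable. Call $P\in\Omega_+$
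\emph{regular} if $V$ is bounded near $P$, or if $z(P)=0\ne z_y(P)$. Since
$V\le2k|z|^{r-1}$, the regular points form an open subset of $G$.

\begin{proposition}\label{p:good}
The following statements hold.
\begin{enumerate}[(i)]
\item There is a dense set $\mathcal T\subset\R_{>0}$ such that every point of
$([0,1]\times\mathcal T)\setminus Z_0$ is regular.
\item Every horizontal open segment in $((0,1)\times\R_{>0})\setminus Z_0$ meets $G$.
\item If all points at time $t_1$ are regular and $z[t_1]\ne0$, then $z[t_1]$ has
finitely many zeros.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{V}, we have $w_1=w_2=z_y=0$ at every non-regular point. The non-regular
points outside $Z_0$ therefore lie outside $Z$, and they form a countable union of
compact sets $K$. By Baire's theorem, it suffices to show that each $\pr K$ has empty
interior.

Otherwise, Lemma~\ref{l:zeros}(i), applied to $w_1$, gives a curve $\zeta$ with graph
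in $K$. Near it,
\[
 |\cL z|\le C|y-\zeta(t)|^{-\sigma}|z|,\qquad\sigma:=n(1-r)<2 .
\]
Suppose first that $\zeta$ takes values in $(0,1)$, and shrink $I$ and $c$ to stay
away from the boundary. Since $z=z_y=0$ on the graph, the function
$u:=z\mathbf 1_{\{y>\zeta(t)\}}$ is Lipschitz in $t$ and $C^{1,1}$ in $y$, locally
uniformly, and $\cL u=\mathbf 1_{\{y>\zeta(t)\}}\cL z$ a.e. By Lemma~\ref{l:uc}, $z$
vanishes immediately to the right of the graph over a smaller time interval. On that
interval, apply the lemma to the left side, after reflecting $y$. We conclude that
$z=0$ near a point of the graph. If $\zeta\equiv0$ or $\zeta\equiv1$, one application
to the zero extension of $z$ gives the same conclusion. By definition, $V=0$ near this
point of $K$. The point is therefore regular, a contradiction.

(ii) If the segment contains a point of $Z$, then $w_1$ or $w_2$ is nonzero there, and
$V$ is bounded nearby. If not, apply Lemma~\ref{l:zeros}(ii) to $w_1$.

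(iii) We use Angenent's theorem \cite[Theorem~D]{Angenent}: if $\cL z+Vz=0$ on
$[a,b]\times[s,t_1]$ with $s<t_1$ and $V$ bounded, and $z$ has no zero on the two
lateral sides, then $z[t_1]$ has finitely many zeros in $[a,b]$.

Extend $z$ to a $4$-periodic function of $y$ by odd reflection at $0$ and even
reflection at $1$, and extend $V$ evenly. The equation and the regularity of all
points at time $t_1$ are preserved. Let $y_0$ be a multiple zero of $z[t_1]$. Its
connected component in the zero set is a compact interval, possibly a point,
consisting of multiple zeros. Hence $V$ is bounded near this component. There is a
slightly larger interval $[a,b]$, near which $V$ is still bounded, with
$z(a,t_1)z(b,t_1)\ne0$. Angenent's theorem, with $s$ close to $t_1$, shows that $y_0$
is isolated. Simple zeros are isolated too, and the assertion follows.
\end{proof}

\subsection{Transmission through a channel}

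The next lemma combines the determinant of Karlin and McGregor \cite{KM} with Moser's
logarithmic estimate \cite{Moser}. The latter requires only an integrable potential,
as in the elliptic maximum principle of \cite{BP}. Outside the channel, the size of
$V$ plays no role.

\begin{lemma}\label{l:trans}
Let $0<t_1<T$, and let $I_1<\dots<I_N$ be disjoint open subintervals of $(0,1)$.
Suppose that $z[t_1]$ does not change sign in any $I_i$ and vanishes on the rest of
$(0,1)$. Suppose that there are Lipschitz paths $Y_1<\dots<Y_N$ from $[t_1,T]$ to
$(0,1)$, with graphs in $G$, such that $Y_i(t_1)\in I_i$ and $z(Y_i(t_1),t_1)\ne0$.
Then $z[T]\ne0$.
\end{lemma}

\begin{proof}
Write $z[t_1]=\sum_is_iz_i$, where $s_i=\pm1$ and $z_i\ge0$ is continuous and vanishes
on $(0,1)\setminus I_i$. For $\epsilon>0$, the potential
\[
 V_\epsilon:=\frac{Vz^2}{z^2+\epsilon^2}=\frac{k(g(w_2)-g(w_1))z}{z^2+\epsilon^2}
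\]
is H\"older continuous on $[0,1]\times[t_1,T]$. It satisfies $0\le V_\epsilon\le V$
and $|(V-V_\epsilon)z|\le2k\epsilon^r$. Let $u_i$ solve $\cL u_i+V_\epsilon u_i=0$
with $u_i[t_1]=z_i$ and the boundary conditions of \eqref{sys}. By the maximum
principle,
\begin{align}\label{approx}
 0\le u_i\le\|z[t_1]\|_\infty,\qquad
 \Bigl|z-\sum_is_iu_i\Bigr|\le2kT\epsilon^r .
\end{align}

On the simplex $0\le x_1\le\dots\le x_N\le1$, define
$\Psi(x,t):=\det[u_i(x_j,t)]_{i,j}$. Then
\[
 \Psi_t=\Delta\Psi-\sum_jV_\epsilon(x_j,t)\Psi,\qquad
 \Psi(x,t_1)=\prod_iz_i(x_i)\ge0,
\]
where the second identity uses the ordering of the $I_i$. Moreover, $\Psi=0$ on the
faces $x_1=0$ and $x_j=x_{j+1}$, and $\partial_{x_N}\Psi=0$ on the face $x_N=1$. Hence
$e^{-t}\Psi$ cannot have a negative minimum, and $\Psi\ge0$.

Choose $\eta>0$ so small that the closed tubes $|y-Y_j(t)|\le\eta$ are disjoint and
lie in $G\cap\{0<y<1\}$, and that $z_j>0$ on the base of the $j$th tube. Take
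$\psi\in C_c^\infty(-\eta,\eta)$ with $\int\psi^2=1$. Put $Y:=(Y_1,\dots,Y_N)$ and
$\Phi(x,t):=\prod_j\psi(x_j-Y_j(t))$. For $\delta>0$, the function
$\Theta:=\ln(\Psi+\delta)$ satisfies
$\Theta_t\ge\Delta\Theta+|\nabla\Theta|^2-\sum_jV(x_j,t)$. Integrating by parts and
completing the square, we obtain for a.e.\ $t$
\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\int\Theta\Phi^2\dd x
 &=\int(\Theta_t+\dot Y\cdot\nabla\Theta)\Phi^2\dd x\\
 &\ge-\int\bigl|\nabla\Phi-\tfrac12\dot Y\Phi\bigr|^2\dd x
   -\sum_j\int V(y,t)\psi^2(y-Y_j(t))\dd y.
\end{align*}
The right-hand side is integrable on $[t_1,T]$, and $\Psi(\cdot,t_1)$ has a positive
minimum on the support of $\Phi(\cdot,t_1)$. Hence $\int\Theta\Phi^2\dd x\ge-C$ at
$t=T$, with $C$ independent of $\epsilon$ and $\delta$. Jensen's inequality and the
limit $\delta\to0$ give
\[
 \det M^\epsilon=\int\Psi(x,T)\Phi^2(x,T)\dd x\ge e^{-C},\qquad
 M^\epsilon_{ji}:=\int u_i(y,T)\psi^2(y-Y_j(T))\dd y .
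\]
By \eqref{approx}, the matrices $M^\epsilon$ converge along a sequence $\epsilon\to0$
to an invertible matrix $M$, and
\[
 \int z(y,T)\psi^2(y-Y_j(T))\dd y=\sum_iM_{ji}s_i,\qquad j=1,\dots,N.
\]
These numbers are not all zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:merge}(ii)]
We may assume $\tau<T$. Since $Z_0$ is closed in $\Omega_+$, there are a continuous
path $\Gamma$ on $[\tau,T]$ and $\eta>0$ such that the tube
$\Sigma:=\{\tau\le t\le T,\ |y-\Gamma(t)|<\eta\}$ lies in $\{0<y<1\}$ and misses
$Z_0$. Choose $t_1\in\mathcal T\cap(\tau,T)$ close to $\tau$. In case (a) we can ensure
that $Z_0$ has no point at time $t_1$ and that $z[t_1]\ne0$. In case (b) we have
$z[t_1]\ge0$ by comparison, and we can ensure that $z(\Gamma(t_1),t_1)>0$.

We claim that there is a Lipschitz path $Y$ on $[t_1,T]$ with $Y(t_1)=\Gamma(t_1)$ and
graph in $G\cap\Sigma$. Such a path exists on a short interval $[t_1,s]$, because its
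starting point is regular. Let $s_*\le T$ be the supremum of these $s$. By
Proposition~\ref{p:good}(ii), there are $y_*$ and $\delta\in(0,s_*-t_1)$ with
\[
 \{y_*\}\times[s_*-\delta,\min\{s_*+\delta,T\}]\subset G\cap\Sigma.
\]
Take a path $Y$ on $[t_1,s]$ with $s>s_*-\delta$, and a time
$t'\in\mathcal T\cap(s_*-\delta,s)$. By Proposition~\ref{p:good}(i), the horizontal
segment from $(Y(t'),t')$ to $(y_*,t')$ lies in $G\cap\Sigma$. By openness, so does
the segment from $(Y(t'),t')$ to $(y_*,t'+\delta')$ for small $\delta'>0$. Following
$Y$, then this segment, and then the line $y=y_*$, we reach the time
$\min\{s_*+\delta,T\}$. This time must be $T$, which proves the claim.

In case (b), apply Lemma~\ref{l:trans} with $N=1$, $I_1=(0,1)$, and $Y_1=Y$.

In case (a), all points at time $t_1$ are regular. By Proposition~\ref{p:good}(iii),
the set $\{y\in(0,1)\mid z(y,t_1)\ne0\}$ has finitely many components
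$I_1<\dots<I_N$. Also, $[0,1]\times[t_1,t_2]\subset G$ for some $t_2\in(t_1,T)$. On
$[t_2,T]$, let $Y_i:=Y+i\eta'$, with $\eta'>0$ so small that all the graphs lie in
$G\cap\Sigma$. Extend $Y_i$ affinely to $[t_1,t_2]$ so that $Y_i(t_1)\in I_i$. The
paths remain ordered, and Lemma~\ref{l:trans} gives $z[T]\ne0$.
\end{proof}

\section{FTISS about periodic disturbances}\label{s:per}

If $f$ is periodic in time, then by \eqref{contr} there is a unique solution with the
same period, and it attracts all solutions exponentially. When the system is FTISS
about $f$, every solution reaches it in finite time.

\subsection{Sinusoidal disturbances}

\begin{corollary}\label{c:wave}
Let $f=A\sin(\kappa y+\omega t+\vartheta)$ with real parameters and $A\omega\ne0$. Put
$r_*:=1/3$ if $\kappa\ne0$, and $r_*:=1/2$ if $\kappa=0$.
\begin{enumerate}[(i)]
\item If $r\le r_*$, then system \eqref{sys} is FTISS about $f$ for $k\ge k_*$. It is
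not FTISS about $f$ for sufficiently small $k>0$.
\item If $r>r_*$, then $\phi(T,\cdot,f)$ is injective for all $k>0$ and $T>0$. In
particular, no other solution ever reaches the periodic one.
\end{enumerate}
\end{corollary}

\begin{proof}
All zeros of $f$ have order $1$ if $\kappa\ne0$, and order $2$ if $\kappa=0$. For
$r>r_*$ we thus have $Z=\emptyset$, and Theorem~\ref{th:dich}(ii) gives (ii). For
$r\le r_*$ we have $Z=\{f=0\}$. Along any path of duration $(\pi+|\kappa|)/|\omega|$,
the phase changes by at least $\pi$. Hence $Z$ blocks every interval of this length,
and Theorem~\ref{th:ftiss} gives the first part of (i).

Let $w_1[t]:=\phi(t,0,f)$, and let $w^0$ be the corresponding solution for $k=0$. By
\eqref{sup} and comparison, $|w_1-w^0|\le\frac k2(|A|/2)^r$. As $t\to\infty$, the
function $w^0$ uniformly approaches $\im(B(y)e^{\ii(\kappa y+\omega t+\vartheta)})$,
where
\[
 \ii\omega B-(\partial_y+\ii\kappa)^2B=A,\qquad B(0)=0,\qquad B'(1)+\ii\kappa B(1)=0.
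\]
If $B$ were real, the imaginary part of the equation would read $\omega B=2\kappa B'$.
This forces $B=0$, contrary to $A\ne0$. Hence $b:=|\im B(y_*)|>0$ for some $y_*$. At
the zeros of $f$ the exponential equals $\pm1$. If $k(|A|/2)^r<b$, it follows that
$w_1$ and $f$ have no common zero on $\{y_*\}\times[\tau,\infty)$ for some $\tau>0$.
This line avoids $Z_0$ for every choice of $w_2$. For
$w_2[0]=\Lambda\sin(\pi y/2)$ with large $\Lambda$, \eqref{pos} and
Theorem~\ref{th:merge}(ii) give $w_2[T]\ne w_1[T]$ for all $T\ge\tau$.
\end{proof}

\begin{remark}
The simulations in \cite[Section~3.3]{SZZ} take $r=0.6$ and $f=A\sin(y+12t+6)$. For
$A=0$, any two solutions coincide after a finite time. For every $A\ne0$, however
small, Corollary~\ref{c:wave} shows that distinct solutions never meet, whatever the
gain.
\end{remark}

\subsection{Generic periodic disturbances}

The exponent $1/3$ also decides whether the property can survive perturbations of the
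nominal input. Fix $T_0>0$, and let $\mathcal F$ be the space of smooth functions on
$\Omega$ that are $T_0$-periodic in $t$, with the $C^\infty$ topology.

\begin{corollary}
If $r\le1/3$, there are a nonempty open subset of $\mathcal F$ and a gain $k$ such
that system \eqref{sys} is FTISS about every $f$ in this subset. If $r>1/3$, there is
an open dense set of $f\in\mathcal F$ for which $\phi(T,\cdot,f)$ is injective for all
$k>0$ and $T>0$.
\end{corollary}

\begin{proof}
Let $r\le1/3$, so that $\theta\le1$ and $Z=\{f=0\}$. The condition
$f[0]>0>f[T_0/2]$ on $[0,1]$ defines a nonempty open set. By the intermediate value
theorem, it implies statement (i) of Theorem~\ref{th:ftiss}. Since
$H\le\|f\|_\infty+\|f_y\|_\infty+\|f_t\|_\infty$, the gain $k_*$ is locally bounded on
this set.

Let $r>1/3$, so that $Z\subset\{f=f_y=0\}$. Let $\mathcal O$ be the open set of
$f\in\mathcal F$ with $(f,f_y)\ne(0,0)$ on the segments $[0,1]\times\{0\}$ and
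$\{1/2\}\times[0,T_0]$. For $f\in\mathcal O$, the set $Z$ misses the initial time and
the path $y=1/2$, so Theorem~\ref{th:dich}(ii) gives injectivity. For any
$f\in\mathcal F$, we have $f-a-by\in\mathcal O$ unless $(a,b)$ lies in the image of
the two segments under the smooth map $(f-yf_y,f_y)$. This image has planar measure
zero, so $\mathcal O$ is dense.
\end{proof}

\section{Conclusion}\label{s:con}

For the one-dimensional heat equation with sublinear damping, we determined the smooth
inputs with bounded derivatives about which a suitable gain achieves FTISS. The
initial datum can be erased when the flat set of the input cuts every path in time. If
the flat set misses the initial time, one uncut path suffices for the state to
determine the initial datum. Our proof of injectivity uses the order of the real line,
through the finiteness of the zero number and the sign of a determinant. Whether this
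dichotomy holds in higher dimensions remains open.

\end{document}
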